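# Mixed Preference Learning via Systematic Pairwise Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixtures of $K$ Bradley–Terry–Luce (BTL) models over $N$ items, when each respondent compares only one pair of items. Previously, generic identifiability was known for $K=2$, and methods for larger $K$ needed several answers from the same respondent. We show that for every $K\ge2$ the mixture is generically identifiable from pairwise probabilities if and only if $N\ge 2K+1$. A chain of overlapping blocks with about $(K+\frac12)N$ pairs suffices, while $KN-1$ pairs are necessary. We also give a learning algorithm that is polynomial in both $N$ and $K$. If a core of polynomially many items has suitably random utilities, it recovers all parameters to accuracy $\varepsilon$ from $\mathrm{poly}(K)\,N\log N/\varepsilon^2$ non-adaptive comparisons. The algorithm separates the types on one block with a semidefinite program, and then stitches the resulting basis to all other items.

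## 1 Introduction

The BTL model, which is the multinomial logit restricted to pairs, is a standard model for comparison data. It assigns one utility to each item. When a population contains several types of respondents, a mixture of such models is more appropriate.

Learning the mixture is difficult when answers cannot be linked to respondents. The data then determine only the population's winning probability for each pair. First, it is unclear whether these averages identify the types. Second, spectral and tensor methods use correlations between answers of one respondent, and none are observed. Third, querying all pairs is too costly for large $N$.

Our starting point is the graph clustering method of Ibrahim and Fu [1]. They query overlapping blocks of a low-rank matrix, stitch the local bases through the overlaps, and resolve the remaining ambiguity once. We carry this plan over to comparison matrices, which do not have low rank.

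**Contributions.**

- **Sharp Identifiability.** For every $K\ge 2$, pairwise probabilities generically identify the mixture exactly when $N\ge2K+1$.
- **Systematic Pair Query.** A fixed chain of blocks attains identifiability. Its number of pairs is asymptotically within a factor $1+1/(2K)$ of the minimum.
- **Polynomial-Time Learning.** Under a distributional assumption on a core of items, time and sample size are polynomial in $K$ and nearly linear in $N$. Without the main part of that assumption, $e^{\Omega(K)}$ comparisons can be necessary.

**Notation.** Let $\sigma(t)=1/(1+e^{-t})$. For vectors in $\mathbb R^n$ we use the normalized inner product $\langle a,b\rangle=a^\top b/n$ and its norm $\|\cdot\|$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise and unnormalized. The centering matrix is $\Pi=I-\mathbf 1\mathbf 1^\top/n$, and $\operatorname{osc}f=\sup f-\inf f$.

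## 2 Problem Statement

Type $k\in[K]$ has weight $p_k>0$, with $\sum_kp_k=1$, and gives item $i\in[N]$ the utility $x_{ik}$. Write $x_i=(x_{i1},\dots,x_{iK})$. A query $(i,j)$ goes to a fresh respondent of unobserved type. It returns an independent bit with mean

$$P(i,j)=\sum_{k=1}^Kp_k\,\sigma(x_{ik}-x_{jk}).\tag{1}$$

A parameter $(p,x)$ is *identifiable* from a set of pairs if the values (1) on those pairs determine it among all $K$-component mixtures. This is up to relabeling the types and shifting each type's utilities by a constant. *Generic* means outside a set of Lebesgue measure zero. Throughout, $K,N\ge2$.

### 2.1 Motivating Examples

- **Example 1: Preference Annotation.** Anonymous annotators compare two outputs of a learning system. A single fitted reward hides their disagreement, while (1) describes each group.
- **Example 2: Discrete Choice.** The parameters in (1) also define a mixed multinomial logit on every slate of items. Recovering them to accuracy $\varepsilon$ predicts the choice distribution on all slates within $O(K\varepsilon)$.

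### 2.2 Prior Work

Chierichetti, Kumar and Tomkins [2] learned uniform mixtures of two logits from slates of size at most three. They also showed that pairs do not suffice in the worst case. Tang [3] treated two components with unequal weights. His open problems include learning from small slates with polynomially many samples, and handling more than two components.

The closest result is due to Zhang, Zhang, Loh and Liang [4], who proved generic identifiability of two BTL components with the aid of computer algebra. Guarantees for larger $K$ use several comparisons per respondent [5, 6] or complete rankings [7]. Worst-case non-identifiability has also been used to argue for three-way comparisons in preference learning [8]. To our knowledge, neither generic identifiability nor a polynomial-time algorithm was known for (1) with general $K$.

## 3 Proposed Approach

### 3.1 Systematic Pair Query

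> **Pair Query Principle (PQP).** Choose blocks $\mathcal S_1,\dots,\mathcal S_L$ that cover $[N]$, such that
> - every block has at least $2K+1$ items;
> - every block after the first meets an earlier block.
>
> Query all pairs inside each block.

**Remark 1.** We use two patterns. The *chain* has blocks of size $2K+1$, consecutive ones sharing an item. It needs at most $K(2K+1)\lceil (N-1)/(2K)\rceil$ pairs. The *star* has a core $[n]$ and the blocks $[n]\cup\{i\}$. It needs at most $nN$ pairs.

### 3.2 Connections to Stitching and Rigidity

The overlapping blocks and the extension of a basis through an overlap come from [1]. There, each block has rank $K$, and anchor nodes identify the right basis. Neither property is available here, so both steps need replacements.

For identifiability we use the tangency method of Chiantini and Ciliberto [9]. It is closely related to stress matrices in global rigidity [10, 11]. We verify its hypothesis by a degeneration in the spirit of [12].

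For the algorithm, we recognize single-type vectors through their products, an idea akin to [13]. Our convex objective uses the variational formula for a sum of norms from kernel learning [14]. The separation ends with simultaneous diagonalization [15].

### 3.3 Algorithm Design

#### 3.3.1 Main Idea: A Toy Example

Suppose two items differ only for type $k$, where their utilities are $y$ and $y'$. The difference of their columns in $P$ has entries $p_k\beta(x_{ik})$, where

$$\beta(s)=\sigma(s-y)-\sigma(s-y')=\frac{\sinh\Delta}{\cosh(s-m)+\cosh\Delta},\qquad \Delta=\frac{y'-y}{2},\quad m=\frac{y+y'}2.\tag{2}$$

We call $\beta$ a *bump*. Such a pair of items will not exist in general, but signed averages of polynomially many random items imitate one. Hence bumps lie approximately in the column space of $P$. So do their squares, because $\sigma'$ is a limit of rescaled bumps and

$$\beta(s)^2=\coth(\Delta)\,\beta(s)-\sigma'(s-y)-\sigma'(s-y').\tag{3}$$

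On the other hand, every combination of columns has the additive form $\sum_k\phi_k(x_{ik})$. A product of bumps of two different types does not have this form. Asking that a square lie in the column space therefore forces the cross terms between types to vanish. After lifting, this is a convex constraint.

#### 3.3.2 Proposed Algorithm

Use the star pattern. Let $\widehat P\in\mathbb R^{N\times n}$ hold the empirical winning frequencies, with $\widehat P(i,i)=1/2$. Let $\widehat A$ be its top $n\times n$ block multiplied on the left by $\Pi$. The tuning parameters $\eta,R,H$ are fixed in Appendix B.

**Algorithm 1 (`SplitStitch`).**

1. For $(j,j')\in\{(2,1),(3,1),(2,3)\}$, compute $\{\hat g^{jj'}_k\}_{k=1}^K=\texttt{Split}(e_j-e_{j'})$.
2. For each $k$, find $(l,m)$ minimizing $\|\hat g_k^{21}-\hat g_l^{31}-\hat g_m^{23}\|$. Relabel $\hat g_l^{31}$ as $\hat g_k^{31}$.
3. For each $k$ and $j\in\{2,3\}$, minimize $\|\widehat Av-\hat g_k^{j1}\|$ over $\|v\|_1\le4$. Set $u_k^j=\widehat Pv\in\mathbb R^N$.
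4. For each $k$, fit the curve (5) to the points $(u_k^2(i),u_k^3(i))$, $i\in[N]$.
5. Refine the estimates on each block $[n]\cup\{i\}$.

**Algorithm 2 (`Split`$(e)$).**

1. Solve (4) with $z=0$ to get $W_0$. Let $QDQ^\top$ be its top-$K$ eigendecomposition.
2. Draw $\xi\sim\mathcal N(0,I_K)$. Solve (4) with $z=\sqrt n\,Q\xi$ to get $W_z$.
3. Let $o_1,\dots,o_K$ be orthonormal eigenvectors of $D^{-1/2}Q^\top W_zQD^{-1/2}$.
4. Return $\hat g_k=QD^{1/2}o_ko_k^\top D^{-1/2}Q^\top\widehat Ae$ for $k\in[K]$.

### 3.4 Key Ingredients of `SplitStitch`

**Type Separation (Steps 1–2).** The variables are a symmetric matrix $C$, a vector $v$ and a scalar $v_0$. With $W=\widehat AC\widehat A^\top/n$, the program is

$$\begin{aligned}\text{minimize }\;&\operatorname{tr}W+z^\top Wz/n\\ \text{subject to }\;&C\succeq ee^\top,\quad\|C\|_1\le R,\quad\|v\|_1\le R/\eta,\\&\|\operatorname{diag}(\widehat AC\widehat A^\top)-\widehat Av-v_0\mathbf 1\|_\infty\le R\eta.\end{aligned}\tag{4}$$

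**Stitching (Step 3).** This is a regularized form of the pseudo-inverse step in [1]. It extends the separated basis from the core to every item.

**Parameter Extraction (Step 4).** For $\theta=(p,b_2,b_3,d_2,d_3)$, define

$$\Gamma_\theta(a)=\Big(p\Big[\frac a{a+b_j}-\frac a{a+1}\Big]+d_j\Big)_{j=2,3}.\tag{5}$$

Let $\Theta_H$ be the set where $p,b_j\in[1/H,H]$, $|d_j|\le H$, and $1,b_2,b_3$ are pairwise at least $1/H$ apart. Minimize the largest residual over grids of mesh $\eta$ for $\theta\in\Theta_H$ and $a_i\in[1/H,H]$. For fixed $\theta$ the items decouple. Set $\hat p_k=p$ and $\hat x_{ik}=\log(a_i/a_1)$, and rescale the weights to sum to one.

**Refinement (Step 5).** Linearize (1) at the current estimate, keeping $\sum_k p_k=1$ and $x_1=0$. Move to a minimizer of the largest linearized residual on the block. Repeat $O(\log(2/\varepsilon))$ times.

### 3.5 Performance Analysis

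#### 3.5.1 Algorithm Complexity

The sizes of the convex programs do not depend on $N$. Steps 3–5 take time linear in $N$. Approximate solutions suffice, since the analysis tolerates $O(\eta)$ slack in (4) and Step 3, and $O(\varepsilon\eta^2)$ slack in Step 5.

#### 3.5.2 Accuracy

We begin with exact probabilities.

**Theorem 1 (Ideal Case).** *If the pairs follow the PQP, generic parameters are identifiable. From any set of fewer than $KN-1$ pairs, generic parameters are not identifiable. In particular, when all pairs are given, the mixture is generically identifiable if and only if $N\ge2K+1$.*

The proof is in Appendix A. For sampled answers we need a quantitative condition.

**Assumption 1.** There are intervals $J_1,\dots,J_K$ of length at most $B$ with $x_{ik}\in J_k$ for all $i,k$. The core vectors $x_1,\dots,x_n$ are drawn independently from a law $\mu$ such that:

- (i) each coordinate has a density bounded by $1/\alpha$;
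- (ii) for all $k\ne l$, $\ \mu\ge\alpha\,\mathrm{Unif}(J_k)\otimes\mathrm{Unif}(J_l)\otimes\nu_{kl}$, where $\nu_{kl}$ is some probability measure on the other coordinates.

The remaining items are arbitrary, and neither $\mu$ nor the intervals are known. The assumption holds when each coordinate's conditional density, given the others, is bounded above and below. It also holds when an $\alpha$ fraction of $\mu$ is uniform on the box and the rest has bounded marginal densities. Thus the types may agree exactly on most items.

Let $\Lambda\ge c_0\max\{K,\,1/\min_kp_k,\,1/\alpha,\,e^B,\,1/\delta\}$, where $c_0$ is a large absolute constant. The algorithm is given $K$ and $\Lambda$.

**Theorem 2 (Binary Observation Case).** *There are an absolute constant $c$ and a core size $n\le\Lambda^c$ for which the following holds. Let $N\ge n$ and $\varepsilon\in(0,1)$, and suppose Assumption 1 holds. Algorithm 1 uses at most $\Lambda^cN\log N/\varepsilon^2$ non-adaptive comparisons and arithmetic operations. With probability at least $1-\delta$, after one relabeling of the types,*

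$$|\hat p_k-p_k|\le\varepsilon,\qquad|\hat x_{ik}-(x_{ik}-x_{1k})|\le\varepsilon\qquad\text{for all }i,k.$$

The proof is in Appendix B. For fixed $\Lambda$ and $N\ge 2n$, the rate is optimal up to $\log N$. Indeed, moving one utility of a non-core item by $3\varepsilon$ changes its probabilities by $O(\varepsilon)$, so each such item needs $\Omega(\varepsilon^{-2})$ comparisons. The exponent $c$ is large, and we have not optimized it.

**Remark 2.** Condition (ii) cannot be dropped. Let $x_{ik}=(2+\cos(\omega+2\pi k/K))z_i$, with $z_i$ uniform on $[0,1]$. Then (i) holds. Each $P(i,j)$ is a $K$-point equispaced average of a periodic function that is analytic and bounded by one on the strip $|\mathrm{Im}|\le1$. It therefore depends on $\omega$ only through a term $O(e^{-K})$. The choices $\omega=\pi/(3K)$ and $\omega=2\pi/(3K)$ give parameters $\Omega(K^{-2})$ apart, yet distinguishing them takes $e^{\Omega(K)}$ comparisons.

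## 4 Conclusion

One pairwise comparison per respondent generically identifies a mixture of $K$ BTL models as soon as there are $2K+1$ items. With a random core of polynomial size, the mixture can also be learned efficiently. Two questions are not answered here: whether polynomial time is possible near $N=2K+1$, and whether small additive perturbations of arbitrary utilities can replace Assumption 1.

## Appendix A. Proof of Theorem 1

**Necessity.** After fixing the shifts there are $KN-1$ parameters. With fewer pairs, the constant rank theorem gives fibers of positive dimension at every point where the Jacobian has maximal rank. These points are generic. For $2\le N\le2K$ we have $\binom N2<KN-1$.

**One block.** Let $N=2K+1$, so that $\binom N2=KN$. We work over $\mathbb C$, and *general* means outside a proper algebraic subset. Such a subset meets the real parameters in a null set.

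Describe a type by $a_i=e^{x_i}$ with $a_1=1$. Orient the pairs and put $T(a)_{i\to j}=(a_j-a_i)/(a_j+a_i)$. Knowing $P$ is equivalent to knowing

$$\Psi(p,a^1,\dots,a^K)=\sum_kp_kT(a^k)\in\mathbb C^{KN}.$$

An affine function $f$ on $\mathbb C^{KN}$ *touches at* $a$ if $f\circ T$ and its gradient vanish at $a$. This imposes $N$ linear conditions on the $KN+1$ coefficients of $f$.

**Lemma 1.** *For general $a^1,\dots,a^K$, the $KN$ touching conditions are independent, and so determine $f$ up to scale. Moreover, $f\circ T$ has a nonsingular Hessian at every $a^k$.*

The proof is in Appendix C. Its first assertion says that the vectors

$$(1,T(a^k)),\qquad(0,\partial_iT(a^k))\qquad(k\in[K],\ 2\le i\le N)\tag{6}$$

are linearly independent. Hence $d\Psi$ is injective at a general point, and the closure $\Sigma$ of the image of $\Psi$ is an irreducible hypersurface. Its tangent hyperplane at $\Psi(p,a)$ is $\{f=0\}$, which does not depend on $p$. The parameter space and $\Sigma$ have equal dimension, so every preimage of a general point of $\Sigma$ is general.

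By Lemma 1, each $a^k$ is an isolated critical point of $f\circ T$. The Gauss map of $\Sigma$, which sends a smooth point to its tangent hyperplane, therefore has an image of dimension $K(N-1)$. Its general fiber has dimension $K-1$.

We use the classical fact that, for an irreducible complex variety, the closure of a general fiber of the Gauss map is a linear space [16, Thm. I.2.3]. Varying $p$ shows that this space is the affine span of $T(a^1),\dots,T(a^K)$. Thus any second preimage $(p',a')$ has the same affine span.

Write $(1,T(a'^1))=\sum_k\gamma_k(1,T(a^k))$. Since $\Psi$ is a local isomorphism onto $\Sigma$ at both preimages, $a'$ and the $\gamma_k$ are locally holomorphic functions of $(p,a)$. Differentiating in $a^k_i$ gives

$$\gamma_k\,(0,\partial_iT(a^k))\in\operatorname{span}\{(1,T(a^l))\}_l+\operatorname{span}\{(0,\partial_jT(a'^1))\}_j.$$

The space on the right has dimension at most $K+N-1$. If two of the $\gamma_k$ were nonzero, it would contain $K+2(N-1)$ of the independent vectors (6). So $T(a'^1)=T(a^k)$ for some $k$, and hence $a'^1=a^k$. The same applies to every $a'^l$. The weights then agree by affine independence.

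**Stitching.** A larger block can be covered by overlapping blocks of size $2K+1$, so assume all blocks have this size. Generically, every block is identifiable and the weights are distinct. The weights match the labels across blocks. A shared item then fixes each type's shift in the next block. ∎

## Appendix B. Proof of Theorem 2

The proof has three parts. **(A) Basis Estimation** analyzes Steps 1–3. **(B) Parameter Estimation** analyzes Steps 4–5. **(C) Putting Together** fixes the constants.

Set

$$\eta=1/\lceil\Lambda^{c_1}\rceil,\qquad n=\eta^{-21},\qquad R=\Lambda^{c_2},\qquad H=\Lambda^{c_3}.$$

The absolute constant $c_1$ is chosen last. We write $a\lesssim b$ if $a\le\Lambda^{O(1)}b$, with an absolute exponent that does not depend on $c_1$. A quantity is *bounded* if it is $\lesssim1$. It is *negligible* if it is $\lesssim\eta^{c'}$ for an absolute $c'>0$. Increasing $c_1$ makes any negligible quantity smaller than any fixed power of $1/\Lambda$.

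Query each pair $O(\eta^{-4}\varepsilon^{-2}\log(N\Lambda))$ times. By Hoeffding's inequality and Assumption 1(i), with probability $1-O(1/\Lambda)$,

$$\|\widehat P-P\|_\infty\le\varepsilon\eta^2,\qquad|x_{ik}-x_{jk}|\ge\Lambda^{-4}\quad(1\le i<j\le10,\ k\in[K]).\tag{7}$$

Here $P$ is restricted to the core columns. Let $A$ be the noiseless version of $\widehat A$.

### B.1 Basis Estimation

A *pair sum of size* $\lambda$ is a function on $\prod_kJ_k$ of the form

$$\phi(x)=\sum_k\phi_k(x_k)+\sum_{k<l}\phi_{kl}(x_k,x_l),$$

where every term is bounded by $\lambda$ and is $\lambda$-Lipschitz in each variable. It is *additive* if there are no two-variable terms. We also write $\phi$ for the vector of its values on the core. Let $\bar\phi_{kl}(s,t)$ be its $\nu_{kl}$-average with coordinates $k,l$ fixed at $s,t$.

**Lemma 2.** *With probability $1-O(1/\Lambda)$, the following holds for all integers $1\le M\le\eta^{-2}$, all $k\neq l$ and all $(s,t)\in J_k\times J_l$. There is $w\in\mathbb R^n$ with $\|w\|_1\le2$ and $\|w\|_\infty\le M^2/(\alpha n)$ such that every pair sum of size $\lambda$ satisfies*

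$$|w^\top\phi-\bar\phi_{kl}(s,t)|\lesssim\lambda/M.$$

**Lemma 3.** *On the event of Lemma 2:*

*(a) If $\phi$ is additive of bounded size, then $\operatorname{osc}\phi_k\lesssim(\|\Pi\phi\|+\eta)^{1/3}$ for all $k$.*

*(b) If $\phi$ is a pair sum of size $\lambda$, then for all $s,s',t,t'$,*

$$|\phi_{kl}(s,t)-\phi_{kl}(s',t)-\phi_{kl}(s,t')+\phi_{kl}(s',t')|\lesssim\max_{i\le n}|\phi(x_i)|+\lambda\eta^2.$$

*(c) For $y,y'\in J_k$ there is $v$ with $\|v\|_1\le4$ such that $|v^\top\phi-\phi_k(y)+\phi_k(y')|\lesssim\lambda\eta^2$ for every additive $\phi$ of size $\lambda$.*

Both lemmas are proved in Appendix D. Each row of $P$ is an additive function of the column's utility vector. So (c) gives, for the bump (2),

$$|(Pv)_i-p_k\beta(x_{ik})|\lesssim\eta^2\qquad\text{for all }i\in[N].\tag{8}$$

Fix $e=e_j-e_{j'}$ from Step 1. Let $\beta_k$ be the bump with $y=x_{jk}$ and $y'=x_{j'k}$, and put $g_k=\Pi\,(p_k\beta_k(x_{ik}))_{i\le n}$. Then $Ae=\sum_kg_k$. If $m_k$ is the midpoint of this bump, (2) and (7) give

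$$|\beta_k'(s)|\gtrsim|s-m_k|\ \text{ on }J_k,\qquad\operatorname{osc}\beta_k\gtrsim1.\tag{9}$$

The second bound uses $|J_k|\ge\alpha$. By Lemma 3(a), for large $c_1$,

$$\Big\|\sum_k\gamma_kg_k\Big\|\gtrsim\max_k|\gamma_k|\qquad\text{for all }\gamma\in\mathbb R^K.\tag{10}$$

**Lemma 4.** *Suppose $\|z\|\le\Lambda$ and $c_2$ is large enough. Put $s_k=(\|g_k\|^2+\langle z,g_k\rangle^2)^{1/2}$ and $S=\sum_ks_k$. Then (4) is feasible, and every optimal $W$ satisfies*

$$\Big\|W-\frac1n\sum_k\frac S{s_k}g_kg_k^\top\Big\|_{\rm op}\lesssim\sqrt\eta.$$

The proof is in Appendix E.

**Step 1.** Write the target matrix for $z=0$ as $YY^\top$, where the $k$th column of $Y$ is a positive multiple of $g_k$. By (10), the singular values of $Y$ and their inverses are bounded. Lemma 4 then gives three facts:

- $D^{-1}$ is bounded;
- $(I-QQ^\top)Y$ is negligible;
- $O=D^{-1/2}Q^\top Y$ is negligibly far from an orthogonal matrix.

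Let $\bar g_k=g_k/\|g_k\|$. Given the data, each $\langle z,\bar g_k\pm\bar g_l\rangle$ with $k\ne l$ is Gaussian, with standard deviation $\gtrsim1$ by (10). With probability $1-O(1/\Lambda)$, all these variables have magnitude $\gtrsim1$, and $\|z\|\le\Lambda$.

By Lemma 4, the matrix diagonalized in `Split` is $O\operatorname{diag}(r)O^\top$ up to a negligible error. Here $r_k$ is $(1+\langle z,\bar g_k\rangle^2)^{-1/2}$ times a common factor that is bounded and at least one. The gaps between the $r_k$ are $\gtrsim1$.

The Davis–Kahan theorem shows that the $o_k$ are the columns of $O$, up to signs, order and negligible errors. Write $Ae=Y\gamma$. The $k$th output is negligibly far from $QD^{1/2}Oe_k\gamma_k$, and hence from $Ye_k\gamma_k=g_k$.

**Step 2.** The vector $g_k^{21}-g_l^{31}-g_m^{23}$ vanishes when $k=l=m$. If $k\ne l$, one component of the corresponding additive function is a single weighted bump. Its norm is then $\gtrsim1$ by (9) and Lemma 3(a). So the labels are matched correctly.

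**Step 3.** By (8), the minimum is negligible. For the minimizer $v$, consider the additive function

$$x\longmapsto\sum_{i\le n}v_i\sum_lp_l\sigma(x_l-x_{il})-p_k\beta_k(x_k).$$

It has bounded size, and its centered norm on the core is negligible. By Lemma 3(a), its oscillation on the whole box is negligible.

Consequently, for *every* $i\in[N]$, the point $(u_k^2(i),u_k^3(i))$ is negligibly far from $\Gamma_\theta(a_i)$. Here $a_i=e^{x_{ik}-x_{1k}}$, $p=p_k$, $b_j=a_j$, and $d_2,d_3$ are bounded.

### B.2 Parameter Estimation

**Lemma 5.** *There is an absolute $c_4$ such that the following holds for all large $H$. Let $\theta,\theta'\in\Theta_H$ and $a_r,a_r'\in[1/H,H]$ for $0\le r\le10$, with $a_1,\dots,a_{10}$ pairwise at least $1/H$ apart. If $\|\Gamma_\theta(a_r)-\Gamma_{\theta'}(a_r')\|_\infty<H^{-c_4}$ for all $r$, then $|p-p'|$ and $|a_0-a_0'|$ are less than $H^{-2}$.*

The proof is in Appendix F.

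**Step 4.** For large $c_3$, the true parameters lie inside the search region with a margin $\gtrsim1$. Some grid point therefore has negligible residual, and so does the minimizer. Apply Lemma 5 to the first ten items and one further arbitrary item. The weights and relative utilities are all recovered within $O(K/H)$.

Next, consider a perturbation $(q,h)$ of $(p,x)$ with $\sum_kq_k=0$ and $h_{1k}=0$. The differential of (1) is

$$E_{ij}=\sum_k\big[q_k\sigma(x_{ik}-x_{jk})+p_k\sigma'(x_{ik}-x_{jk})(h_{ik}-h_{jk})\big].$$

**Lemma 6.** *There is a bounded $\kappa$ such that $\|(q,h)\|_\infty\le\kappa\|E\|_\infty$ on every block $[n]\cup\{i\}$. It does not depend on $H$.*

The proof is in Appendix G.

**Step 5.** Let $r$ be the current error in the maximum norm. In this norm the Jacobian is $O(K)$-Lipschitz near the true parameters. If $r$ is below a small constant multiple of $1/(K\kappa)$, Lemma 6 therefore holds at the current estimate with constant $2\kappa$.

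The step to the true parameters has linearized residual at most $\varepsilon\eta^2+O(Kr^2)$. The chosen step does at least as well, so the new error is at most

$$4\kappa\big(\varepsilon\eta^2+O(Kr^2)\big)\le4\kappa\varepsilon\eta^2+r/2.$$

The iterates stay in this neighborhood and reach error $\varepsilon$ after $O(\log(2/\varepsilon))$ steps.

### B.3 Putting Together

Choose $c_2$ for Lemma 4. Choose $c_3$ so that Step 4 reaches the neighborhood needed in Step 5. Then choose $c_1$ so that all negligible quantities meet the requirements above.

The random events are (7), the event of Lemma 2, and those for the three Gaussian draws. They fail with total probability $O(1/\Lambda)\le\delta$. The sample and operation counts follow from the choice of $n$ and $\eta$. ∎

## Appendix C. Proof of Lemma 1

Independence of the conditions and nonsingularity of one Hessian are Zariski-open properties. It suffices to exhibit one configuration with both. Symmetry then gives all $K$ Hessians at a general configuration.

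For an oriented pair $e=(i\to j)$, put $u_e=x_j-x_i$ and $\rho_e=a_j/a_i$. Then $T_e=\tau(u_e)$ with $\tau(u)=\tanh(u/2)$, and

$$1/\tau'=1+\cosh u,\qquad\tau/\tau'=\sinh u,\qquad\tau''=-\tau\tau'.$$

Write $f(T)=\omega_0+\sum_e\omega_eT_e$, where reversing $e$ negates $\omega_e$. The gradient of $f\circ T$ vanishes exactly when $\varphi_e=\omega_e\tau'(u_e)$ is a circulation.

**Limiting conditions.** Fix an ordering of the items. Give each item utility $t$ times its position, and let $t\to\infty$. Differentiate in the direction that raises all items after a given position, and divide by $\tau'(t)$. Only the consecutive pair across that cut survives. The touching conditions therefore converge to

$$\omega_e=0\ \text{ on consecutive pairs},\qquad\omega_0+\sum_e\omega_es_e=0,\tag{11}$$

where $s_e=1$ if $e$ points forward in the ordering, and $s_e=-1$ otherwise.

We use $K-1$ such limiting types and one finite type. Full rank and a nonsingular Hessian at the finite type persist for large finite $t$.

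**The orderings.** Label the items by $\mathbb Z_{2K}\cup\{\infty\}$. Walecki's decomposition partitions all pairs into the $K$ Hamiltonian cycles

$$\mathcal C_m:\quad\infty,\ m,\ m+1,\ m-1,\ m+2,\ \dots,\ m+K,\ \infty\qquad(0\le m<K).$$

The cycles are disjoint because the finite pairs in $\mathcal C_m$ have sum $2m$ or $2m+1$ modulo $2K$. For $1\le m<K$, cut $\mathcal C_m$ at $\{m,m+1\}$ to obtain the ordering

$$m+1,\ m-1,\ \dots,\ m+K,\ \infty,\ m.$$

The pairs not used by these orderings form $\mathcal C_0$ together with the chords $\{j,j+1\}$, $1\le j<K$. A basis of circulations on this graph consists of $\mathcal C_0$ and the triangles $j\to-j\to j+1\to j$.

In ordering $m$, the items other than $m$ and $\infty$ are sorted by circular distance from $m+\frac14$. This gives the following signs.

| Oriented pair | Sign in ordering $m$ |
|---|---|
| $j\to-j$, $1\le j<K$ | $+$, except $-$ when $j=m$ |
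| $-j\to j+1$, $0\le j<K$ | $-$, except $+$ when $j=m-1$ |
| $j+1\to j$, $1\le j<K$ | $+$ when $j=m$ or $j<m-1$; otherwise $-$ |
| $\infty\to0$ | $-$ |
| $K\to\infty$ | $+$ |

**The finite type.** For a large number $Z$, take

$$a_0=a_{-1}=\dots=a_{-(K-1)}=1,\qquad a_1=\dots=a_{K-1}=Z,\qquad a_K=2,\qquad a_\infty=\tfrac13.$$

The overall scale is immaterial. Eliminating $\omega_0$ between (11) and $f(T(a))=0$ leaves one equation for each ordering:

$$\sum_e\varphi_e\,\frac{s_e-T_e}{\tau'(u_e)}=\sum_e\varphi_e\,s_e\,(1+\rho_e^{-s_e})=0.\tag{12}$$

The unit circulation on $\mathcal C_0$ satisfies all of these. The two edges at each of $1,\dots,K-1$ cancel. The edges $\infty\to0$, $-(K-1)\to K$ and $K\to\infty$ contribute $-4-3+7=0$.

Now evaluate (12) on the triangles, forming a square matrix with rows $m$ and columns $j$. The table gives:

- For $j\le K-2$, column $j$ equals $Z(e_{j+1}-e_j)+O(1)$.
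- The last column has entries $Z/2-3$ for $m<K-1$, and $-3+1/Z$ for $m=K-1$.

For $K=2$ the only entry is nonzero. For $K\ge3$, divide by $Z$ and let $Z\to\infty$. The first $K-2$ limiting columns span the vectors with zero sum, and the last has positive sum. So the matrix is nonsingular for large $Z$.

Thus $\mathcal C_0$ is the only solution up to scale, and the $KN$ conditions are independent.

**The Hessian.** In the coordinates $x$, the Hessian is minus the Laplacian of $\mathcal C_0$ with edge weights $T_e\ne0$. By the matrix-tree theorem, the reduced determinant of this Laplacian is $\big(\prod_eT_e\big)\sum_e1/T_e$. The edges at $1,\dots,K-1$ again cancel in the sum. The other three give $2+3-\frac75\ne0$. ∎

## Appendix D. Proofs of Lemmas 2 and 3

**Lemma 2.** Split every $J_k$ into $M$ equal cells. Let $I$ and $I'$ be the cells containing $s$ and $t$. By Assumption 1(ii), the law

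$$\mu'=\mathrm{Unif}(I)\otimes\mathrm{Unif}(I')\otimes\nu_{kl}$$

has a density $\chi\le M^2/\alpha$ with respect to $\mu$. Put $w_i=\chi(x_i)/n$.

Fix any two coordinates and a cell in each. By Hoeffding's inequality, the $w$-mass of this rectangle differs from its $\mu'$-mass by more than $M^{-3}$ with probability at most

$$2\exp(-2n\alpha^2M^{-10})\le2\exp(-2\alpha^2/\eta).$$

There are at most $K^4\eta^{-10}$ choices in total, so a union bound applies. On the resulting event, $\|w\|_1\le1+1/M\le2$.

Each term of $\phi$ is within $2\lambda B/M$ of a function that is constant on $M^2$ such rectangles. Its $w$-integral and its $\mu'$-integral therefore differ by $O(\lambda(B+1)/M)$. Replacing the two uniform coordinates by $(s,t)$ costs the same order. Summing over at most $K^2$ terms proves the claim. ∎

**Lemma 3.** For (c), take $M=\eta^{-2}$ and subtract the weights for $(y',t)$ from those for $(y,t)$, using any $l\ne k$ and $t\in J_l$.

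For (b), take the same $M$ and combine the four corresponding weights with alternating signs. Every term of $\bar\phi_{kl}$ other than $\phi_{kl}$ depends on at most one of $s,t$, and so cancels.

For (a), subtract the core mean from $\phi$. Put $\gamma=\|\Pi\phi\|+\eta$. The claim is trivial if $\gamma\geq1$, so let $\gamma<1$ and $M=\lceil\gamma^{-1/3}\rceil$. Then $|w^\top\phi|\le M^2\gamma/\alpha$. Subtracting two weights gives $\operatorname{osc}\phi_k\lesssim M^2\gamma+1/M\lesssim\gamma^{1/3}$. ∎

## Appendix E. Proof of Lemma 4

In this appendix, $O(\cdot)$ hides bounded factors.

**A feasible point.** Put $\pi_k=s_k/S$. By (10), $\pi_k\gtrsim1$. Let $V$ have as its columns the vectors from (8) for $\beta_1,\dots,\beta_K$, and set

$$C=ee^\top+V\big(\operatorname{diag}(1/\pi)-\mathbf 1\mathbf 1^\top\big)V^\top.$$

Since $\sum_k\pi_k=1$, Cauchy–Schwarz gives $C\succeq ee^\top$. Also, $\|C\|_1$ is bounded. Entrywise,

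$$\widehat AC\widehat A^\top=\sum_kg_kg_k^\top/\pi_k+O(\eta^2).$$

By (3), the diagonal of this sum is a combination, with bounded coefficients, of constants, bumps and functions $\sigma'(\cdot-y)$ with $y\in J_k$. Replace each derivative by a difference quotient with step $\pm\eta$, choosing the sign so that both points lie in $J_k$. This costs $O(\eta)$.

Applying (8) to all the bumps gives $v$ and $v_0$ with $\|v\|_1=O(1/\eta)$ and residual $O(\eta)$. None of these bounds involves $R$. So the point is feasible for large $c_2$, and the optimal value is at most $S^2+O(\eta)$.

**Cross terms.** Take any feasible point. Let $\zeta$ be Gaussian with mean $e$ and covariance $C-ee^\top$, and define

$$F_k(s)=p_k\sum_{j\le n}\zeta_j\Big[\sigma(s-x_{jk})-\frac1n\sum_{i\le n}\sigma(x_{ik}-x_{jk})\Big].$$

Let $f_k=(F_k(x_{ik}))_{i\le n}$. Then $\mathbb Ef_k=g_k$, $\ \sum_kf_k=A\zeta$, and $\mathbb E\zeta\zeta^\top=C$.

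Consider the function $\mathbb E\big(\sum_kF_k(x_k)\big)^2$ minus the additive function whose core values are $Av+v_0\mathbf 1$. It is a pair sum of size $O(1/\eta)$, and its two-variable terms are $2\,\mathbb EF_k(s)F_l(t)$. By (4) and (7), its core values are $O(\eta)$.

Apply Lemma 3(b), and average $s'$ and $t'$ independently over the core. Since each $F_k$ has core mean zero,

$$\sup_{s,t}|\mathbb EF_k(s)F_l(t)|=O(\eta)\qquad(k\ne l).\tag{13}$$

**Optimality.** Use the inner product $\langle a,b\rangle_z=\langle a,b\rangle+\langle a,z\rangle\langle z,b\rangle$. The objective equals $\mathbb E\|\sum_kf_k\|_z^2+O(\eta)$. At an optimum, (13) therefore gives

$$\sum_k\mathbb E\|f_k\|_z^2\le S^2+O(\eta).$$

Let $t_k=\langle f_k,g_k/s_k\rangle_z$. Then $\mathbb Et_k=s_k$, and $\mathbb Et_kt_l=O(\eta)$ for $k\ne l$ by (13). Since $g_k/s_k$ is a unit vector for this inner product,

$$\sum_k\mathbb E\|f_k-t_kg_k/s_k\|_z^2+\operatorname{Var}\Big(\sum_kt_k\Big)=\sum_k\mathbb E\|f_k\|_z^2-S^2+O(\eta)=O(\eta).$$

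Both terms on the left are nonnegative, so each is $O(\eta)$. By Cauchy–Schwarz,

$$\mathbb Et_k^2=\mathbb E\Big[t_k\sum_lt_l\Big]+O(\eta)=s_kS+O(\sqrt\eta).$$

Finally, $W=\frac1n\mathbb E(\sum_kf_k)(\sum_kf_k)^\top+O(\eta^2)$ in operator norm. Replacing $f_k$ by $t_kg_k/s_k$ costs $O(\sqrt\eta)$. Inserting the moments of the $t_k$ proves the lemma. ∎

## Appendix F. Proof of Lemma 5

First suppose that all residuals are zero. After subtracting the offsets, the coordinates of (5) are

$$\frac{p(1-b_j)\,a}{(a+b_j)(a+1)},\qquad j=2,3.$$

Their ratio is a nonconstant Möbius function of $a$. Hence $\Gamma_\theta$ is a birational parametrization of an irreducible plane curve of degree at most three. Away from the poles, the only two parameters with the same image are $0$ and $\infty$.

The curves for $\theta$ and $\theta'$ share ten distinct points, so they coincide by Bézout's theorem. Thus $\Gamma_\theta=\Gamma_{\theta'}\circ\psi$ for a Möbius map $\psi$. This map preserves $\{0,\infty\}$. It also fixes $-1$, the only pole common to both coordinates. So $\psi(a)=a$ or $\psi(a)=1/a$.

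In the second case, the poles give $b_j'=1/b_j$. Inverting both $a$ and $b_j$ negates the bracket in (5), so $p'=-p$, which is excluded. In the first case, the poles and residues give $\theta=\theta'$. Injectivity on $(0,\infty)$ then gives $a_0=a_0'$.

Now let $\gamma(H)$ be the minimum of the largest residual over all admissible configurations with $\max(|p-p'|,|a_0-a_0'|)\ge H^{-2}$. This set is compact, and it is nonempty for large $H$. By the exact case, $\gamma(H)>0$.

The function $\gamma$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially at infinity [17, Prop. 2.6.1]. Applying this to $1/\gamma$ gives $\gamma(H)\ge H^{-c_4}$ for large $H$. The number of variables is fixed, so $c_4$ is absolute. ∎

## Appendix G. Proof of Lemma 6

Normalize $\|(q,h)\|_\infty=1$, and put $\gamma=\|E\|_\infty+\eta$. We may assume $\gamma\le1$. Write $\approx$ for equality up to $\Lambda^{O(1)}\gamma^{c'}$, with an absolute $c'>0$.

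Fix $k$. For $r=2,3$, let $\beta_r$ now denote the type-$k$ bump between items $r$ and $1$, with midpoint $m_r$. Apply the corresponding vector $v$ from Lemma 3(c) to the core columns of row $i$ of $E$. The terms that do not contain $h_j$ form an additive function of $x_j$. Hence

$$q_k\beta_r(x_{ik})+p_k\beta_r'(x_{ik})h_{ik}\approx\sum_lp_l\sum_{j\le n}v_jh_{jl}\,\sigma'(x_{il}-x_{jl}).$$

So, for every item $i$ of the block,

$$\beta_r'(x_{ik})\,h_{ik}\approx\psi^r(x_i),\tag{14}$$

where $\psi^r$ is additive of bounded size.

The pair sum $\beta_3'(x_k)\psi^2(x)-\beta_2'(x_k)\psi^3(x)$ is therefore $\approx0$ on the core. By Lemma 2, its average is also $\approx 0$ when coordinate $k$ and any other coordinate $l$ are fixed.

Fix $x_k=m_2$. There $\beta_2'=0$, while $|\beta_3'|\gtrsim1$ by (7) and (9). Varying $x_l$ shows that $\operatorname{osc}\psi_l^2\approx0$ for $l\ne k$. Using $m_3$ gives the same for $\psi^3$.

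Thus both right-hand sides of (14) may be replaced by functions of $x_{ik}$ alone. Since $(\beta_2')^2+(\beta_3')^2\gtrsim1$ on $J_k$, solving (14) gives $h_{ik}\approx\tilde h_k(x_{ik})$. The function $\tilde h_k$ and its Lipschitz constant are bounded.

Using $\sum_kq_k=0$, we obtain $E_{ij}\approx\sum_kG_k(x_{ik},x_{jk})$, where

$$G_k(s,t)=q_k\big(\sigma(s-t)-\tfrac12\big)+p_k\sigma'(s-t)\big(\tilde h_k(s)-\tilde h_k(t)\big).$$

For fixed $i$, Lemma 3(a) gives $\operatorname{osc}G_k(x_{ik},\cdot)\approx0$. Since $G_k(s,s)=0$, this means $G_k(x_{ik},\cdot)\approx0$. Dividing by $\sigma'\gtrsim1$ yields

$$q_k\sinh(x_{ik}-x_{jk})+p_k(h_{ik}-h_{jk})\approx0.\tag{15}$$

Sum (15) around the triangle $1,2,3$. The terms in $h$ cancel, and

$$\sinh u+\sinh v-\sinh(u+v)=-4\sinh\tfrac u2\,\sinh\tfrac v2\,\sinh\tfrac{u+v}2$$

has magnitude $\gtrsim1$ by (7). Hence $q_k\approx0$. Taking $j=1$ in (15) gives $h_{ik}\approx0$.

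We have shown that $1=\|(q,h)\|_\infty\lesssim\gamma^{c'}$. For large $c_1$ this forces $\|E\|_\infty\gtrsim1$, as required. ∎
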